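# EXPANSIONS FOR STUDENT'S t STATISTIC IN THE DOMAIN OF ATTRACTION OF THE NORMAL LAW, INCLUDING LATTICE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-term Edgeworth expansion of Student's statistic is known to have remainder $o(N^{-1/2})$ for non-lattice observations with a finite third moment. We drop both assumptions. For every centered law in the domain of attraction of the normal law we give an expansion with $k$ smooth terms, an explicit lattice term, and remainder $O(\delta_N^{k+1})+o(N^{-1/2})$, where $\delta_N\to0$ is built from truncated moments. The remainder is $o(N^{-1/2})$ under a moment of order $2+1/(k+1)$, and this order is sharp. We deduce necessary and sufficient conditions for the classical expansion and, among non-lattice laws with finite variance, for second-order correctness of the bootstrap. For lattice laws with at least three atoms and a finite third moment, the bootstrap is second-order correct at a point $x\ne0$ exactly when the fourth moment is infinite.

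*Mathematics Subject Classification.* Primary 62E20; secondary 60F05, 62F40.

*Key words and phrases.* Student's statistic, Edgeworth expansion, lattice distribution, domain of attraction, bootstrap.

## 1. Introduction and Results

Consider independent copies $X_1,X_2,\dots$ of a nondegenerate random variable $X$, from which the hypothetical mean has already been subtracted. Put

$$S=\sum_{i=1}^NX_i,\qquad V=\Big(\sum_{i=1}^NX_i^2\Big)^{1/2},\qquad \overline X=S/N,\qquad \hat\sigma^2=V^2/N-\overline X^2 .$$

Student's statistic is $T_N=\sqrt N\,\overline X/\hat\sigma$, with $T_N=0$ if $\hat\sigma=0$. Its distribution function is denoted by $F$. We write $\|f\|=\sup_x|f(x)|$, and $\xi$ is a standard normal variable with distribution function $\Phi$ and density $\phi$.

Giné, Götze and Mason (1997) showed that $F\to\Phi$ if and only if

$$\mathbf EX=0\quad\text{and}\quad \ell(r):=\mathbf EX^2\mathbb I\{|X|\le r\}\ \text{ is slowly varying at infinity},\tag{D}$$

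that is, $X$ is centered and lies in the domain of attraction of the normal law. Let $\sigma^2=\mathbf EX^2$. For centered non-lattice $X$ with $\mathbf E|X|^3<\infty$, Bloznelis and Putter (1998, Theorem 1) proved that

$$\|F-\Phi-\kappa N^{-1/2}Q\|=o(N^{-1/2}),\qquad Q(x)=\tfrac16(2x^2+1)\phi(x),\tag{1.1}$$

with $\kappa=\mathbf EX^3/\sigma^3$. Expansions of higher order under stronger smoothness assumptions are due to Hall (1987), Beckedorf and Rohde (2025) and Das (2026), among others.

The closest result under (D) alone is that of Hall and Wang (2004). Take $b=b_N\to\infty$ with $N\ell(b)/b^2\to1$, and set

$$Y=X/b,\qquad m_j=N\,\mathbf EY^j\mathbb I\{|Y|\le1\},\qquad \varepsilon_N=N\,\mathbf E\min(Y^4,1),$$
$$\delta_N=|m_1|+|m_2-1|+|m_3|+\varepsilon_N .$$

Under (D) we have $\delta_N\to0$. Hall and Wang take for $b$ the largest root of $N\ell(b)=b^2$, so that $m_2=1$. They prove

$$\|F-\Phi-L_1\|=o(\delta_N)+O(N^{-1/2}),\qquad L_1(x)=N\,\mathbf E\big[\Phi(x\sqrt{1+Y^2}-Y)-\Phi(x)\big].\tag{1.2}$$

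Under Cramér's condition they replace $O(N^{-1/2})$ by $O(N^{-1})$. Without that condition, (1.2) does not identify the terms of order $N^{-1/2}$, so it does not contain (1.1).

For lattice data, Babu and Singh (1989) obtained expansions after adding noise to the sample mean. Babu (1991) treated functions of means with both lattice and non-lattice coordinates. If $X$ takes two values, $T_N$ is a function of $S$ and Esseen's (1945) lattice expansion applies; see Brown, Cai and DasGupta (2002).

Our purpose is to give one expansion that covers every law satisfying (D), contains (1.1), and sharpens both error terms in (1.2).

**The smooth terms.** For functions $H(s,w)$ define

$$\mathcal AH(s,w)=N\,\mathbf E\big[H(s+Y,w+Y^2)-H(s,w)\big]-\big(\tfrac12\partial_s^2+\partial_w\big)H(s,w),$$

and put

$$G_x(s,w)=\Phi(x\sqrt{1+w}-s),\qquad L_j(x)=\frac1{j!}\,\mathcal A^jG_x(0,0).$$

Then $L_0=\Phi$, and $L_1$ is the function in (1.2).

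**The lattice term.** Set $R_N=0$ if $X$ is non-lattice or $\sigma=\infty$. Otherwise let $X\in a+h\mathbb Z$ a.s., with $h$ maximal. With $\psi(z)=\frac12-(z-\lfloor z\rfloor)$, define

$$R_N(x)=\frac{h\,\phi(x)}{\sigma\sqrt N}\;\mathbf E\,\psi\Big(\frac{\Lambda_N(x)-Na}{h}\Big),\qquad
\Lambda_N(x)=\begin{cases}xV,&\mathbf EX^4=\infty,\\ \sigma\big(s_N(x)+\tau x\xi/2\big),&\mathbf EX^4<\infty.\end{cases}\tag{1.3}$$

Here $\kappa=\mathbf EX^3/\sigma^3$, and $\tau^2=\mathbf EX^4/\sigma^4-1-\kappa^2$ vanishes only for two-point laws. The number $s_N(x)$ is the solution of $s=x(N+\kappa s-s^2/N)^{1/2}$. Uniformly for bounded $x$,

$$s_N(x)=x\big(\sqrt N+\kappa x/2+o(1)\big).\tag{1.4}$$

If $0<\tau<\infty$ and $x\neq0$, the Fourier series of $\psi$ gives

$$R_N(x)=\frac{h\,\phi(x)}{\sigma\sqrt N}\sum_{j\ge1}\frac{\rho(x)^{j^2}}{\pi j}\sin\frac{2\pi j(\sigma s_N(x)-Na)}h,\qquad \rho(x)=\exp\Big\{-\frac{\pi^2\sigma^2\tau^2x^2}{2h^2}\Big\}.\tag{1.5}$$

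Thus Studentization damps Esseen's sawtooth away from the origin.

**Theorem 1.** *Suppose that (D) holds. For every integer $k\ge1$ we have $\|L_k\|\le c_k\delta_N^k$ and*

$$\|F-\Phi-L_1-\dots-L_k-R_N\|\le c_k\,\delta_N^{k+1}+o(N^{-1/2}),\tag{1.6}$$

*where $c_k$ depends only on $k$. If $\mathbf EX^4=\infty$, then*

$$\sup_{|x|\ge\eta}|R_N(x)|=o(N^{-1/2})\qquad\text{for every }\eta>0.\tag{1.7}$$

The $o$-terms may depend on the law, on $(b_N)$ and on $k$, and we give no rate for them. In particular, the known $O(N^{-1})$ bounds under Cramér's condition are not consequences of Theorem 1.

**Corollary.** *Let $\mathbf EX=0$, $\sigma<\infty$ and $b=\sigma\sqrt N$.*

*(a) If $\mathbf E|X|^{2+1/(k+1)}<\infty$, the left side of (1.6) is $o(N^{-1/2})$. This fails for the centered Pareto law of index $2+1/(k+1)$, which has all moments of lower order.*

*(b) If $\mathbf E|X|^3<\infty$, then $\|F-\Phi-\kappa N^{-1/2}Q-R_N\|=o(N^{-1/2})$.*

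So for non-lattice data the single correction $L_1$ attains the accuracy of (1.1) under a moment of order $5/2$. We can also say exactly when (1.1) itself holds.

**Theorem 2.** *Let $X$ be any nondegenerate random variable and $\kappa$ any real number. Then (1.1) holds if and only if $X$ is non-lattice,*

$$r^3\,\mathbf P\{|X|>r\}\to0\qquad\text{as }r\to\infty,\tag{1.8}$$

*$\mathbf EX=0$, and $\mathbf EX^3\mathbb I\{|X|\le r\}\to\kappa\sigma^3$ as $r\to\infty$.*

Conditions of this type were found by Ibragimov (1967) for standardized sums. For laws satisfying Cramér's condition, Theorem 2 can also be derived from Hall and Wang (2004).

**Bootstrap.** Draw $N$ values with replacement from $X_1-\overline X,\dots,X_N-\overline X$. Let $F^*$ be the distribution function of their Student statistic, given the data.

**Theorem 3.** *Let $X$ be non-lattice, with $\mathbf EX=0$ and $\sigma<\infty$.*

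*(a) $\sqrt N\|F^*-F\|\to0$ a.s. if and only if $\mathbf E|X|^3<\infty$.*

*(b) $\sqrt N\|F^*-F\|\to0$ in probability if and only if (1.8) holds and $\mathbf EX^3\mathbb I\{N^{1/3}<|X|\le N^{1/2}\}\to0$.*

Sufficiency in (a) is Theorem 2 of Bloznelis and Putter (1998). Hall (1988) studied bootstrap rates without a third moment for the standardized mean.

**Theorem 4.** *Let $X$ be lattice with at least three atoms, $\mathbf EX=0$ and $\mathbf E|X|^3<\infty$.*

*(a) If $\mathbf EX^4=\infty$, then $\sqrt N\sup_{|x|\ge\eta}|F^*(x)-F(x)|\to0$ a.s. for every $\eta>0$.*

*(b) If $\mathbf EX^4<\infty$ and $x\ne0$, then $\sqrt N(F^*(x)-F(x))$ does not tend to $0$ in probability. However,*

$$\limsup_N\sqrt N\,|F^*(x)-F(x)|\le\frac{2h\phi(x)}{\sigma}\sum_{j\ge1}\frac{\rho(x)^{j^2}}{\pi j}\qquad a.s.$$

The failure in (b) can be numerically negligible. For centered Poisson observations with parameter $1$, we have $\rho(1.645)<3\cdot10^{-12}$.

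## 2. Proofs

As in Hall and Wang (2004), we study $S-xV$ for $|x|$ up to a small power of $1/\delta_N$. We split the indicator of a half-line into a part with bounded spectrum and a rapidly decreasing part. The first produces the $L_j$. The second is handled by a local limit theorem and produces $R_N$.

Constants $c$ are absolute, and $c_k$ depends only on $k$. Constants $C$ may depend on the laws and on parameters held fixed, but not on $N$, $x$ or $t$. Inequalities are asserted for large $N$. We write $\delta=\delta_N$.

To cover the bootstrap, we let the $N$ observations have a centered law $P_N$ depending on $N$. All notation then refers to $P_N$ and to a sequence $b_N\to\infty$. We assume:

- **(A1)** $P_N$ converges weakly to a nondegenerate law $P$;
- **(A2)** $\delta_N\to0$;
- **(A3)** for some $r_0$, we have $\ell(\theta r)\le C\theta^{1/2}\ell(r)$ whenever $\theta\ge1$ and $r\ge r_0$.

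Call $K>0$ *admissible* if the characteristic function of $P$ has modulus less than $1$ on $(0,K]$.

**Proposition 2.1.** *Assume (A1)–(A3), and let $k\ge1$.*

*(i) For every admissible $K$, uniformly in $x$,*

$$\Big|F(x)-\sum_{j=0}^kL_j(x)\Big|\le c_k\delta^{k+1}+\frac{c\,\phi(x)}{Kb}+o(N^{-1/2}).\tag{2.1}$$

*If $P$ is non-lattice or $b/\sqrt N\to\infty$, then (1.6) holds with $R_N=0$.*

*(ii) Let $P$ have finite variance, maximal span $h$ and at least three atoms, and let $P_N$ be carried by $a_N+h\mathbb Z$. Suppose that the second moments of $P_N$ converge to that of $P$, and likewise the fourth moments if that of $P$ is finite. Define $R_N$ by (1.3) from $P_N$, $a_N$ and $h$, choosing the case according to the fourth moment of $P$. Then (1.6) holds. If $P$ has infinite fourth moment, (1.7) holds too.*

*Proof of Theorem 1.* The bound on $L_k$ is part of Lemma 3.2. Take $P_N=P$ to be the law of $X$. Condition (A3) is Potter's bound for slowly varying functions (Bingham, Goldie and Teugels 1987, Theorem 1.5.6). If $\sigma=\infty$, then $b/\sqrt N\to\infty$. So Proposition 2.1 covers everything except two-point laws.

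For a two-point law with $\sigma=1$ we have $X^2=1+\kappa X$. On $\{\hat\sigma>0\}$ the statistic $T_N=S(N+\kappa S-S^2/N)^{-1/2}$ increases with $S$, so $T_N\le x$ means $S\le s_N(x)$. Esseen's (1945) theorem states that, uniformly in $z$,

$$\mathbf P\{S\le z\sqrt N\}=\Phi(z)+\frac{\phi(z)}{\sqrt N}\Big(\frac\kappa6(1-z^2)+h\,\psi\Big(\frac{z\sqrt N-Na}h\Big)\Big)+o(N^{-1/2}).$$

By (1.4), $F=\Phi+\kappa N^{-1/2}Q+R_N+o(N^{-1/2})$ on bounded sets. It remains to identify the smooth terms.

For bounded $X$, formula (3.2) below gives $\mathcal A=(m_2-1)\mathcal D+O(N^{-1/2})$, where $\mathcal D=\frac12\partial_s^2+\partial_w$ and the error is controlled by four derivatives. Also $\mathcal D^jG_x(0,0)=0$ for $j\ge1$, since $\mathbf EG_x(\sqrt\theta\,\xi,\theta)=\Phi(x)$ for all $\theta\ge0$. Hence $L_j=o(N^{-1/2})$ on bounded sets for $j\ge2$. By (3.5), $L_1=\kappa N^{-1/2}Q+o(N^{-1/2})$. This proves (1.6) on bounded sets. For large $|x|$ use (2.1) and $|R_N|\le C\phi/\sqrt N$. ∎

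*Proof of the Corollary.* Let $\sigma=1$. Then $\delta\le4N\,\mathbf E\min(Y^2,|Y|^3)$. By dominated convergence,

$$\delta=o(N^{1-\alpha/2})\qquad\text{if }\mathbf E|X|^\alpha<\infty,\quad2<\alpha<3.\tag{2.2}$$

With $\alpha=2+1/(k+1)$ this gives the first claim of (a).

Now let $X$ be the centered Pareto variable with this index. Then $N\,\mathbf E\min(t^2Y^2,|tY|^3)\le CN^{1-\alpha/2}t^\alpha$ for $t>0$, so $\delta^{k+2}=o(N^{-1/2})$. We have $\mathcal Ae^{its}=A(t)e^{its}$, where

$$A(t)=N\,\mathbf E\big(e^{itY}-1-itY+t^2Y^2/2\big).$$

The function $N^{\alpha/2-1}A(t)$ is bounded by $Ct^\alpha$. It converges to a positive multiple of

$$\int_0^\infty\big(e^{ity}-1-ity+t^2y^2/2\big)y^{-\alpha-1}dy=\Gamma(-\alpha)(-it)^\alpha .$$

Since $G_0(s,w)=\frac12-\frac1\pi\int_0^\infty e^{-t^2/2}t^{-1}\sin(ts)\,dt$,

$$L_{k+1}(0)=-\frac1{\pi(k+1)!}\int_0^\infty e^{-t^2/2}\operatorname{Im}\big(A(t)^{k+1}\big)\frac{dt}t .$$

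The exponent $(k+1)\alpha=2k+3$ is odd, so $\sqrt NL_{k+1}(0)$ has a nonzero limit. Theorem 1 with $k+1$ in place of $k$ completes the proof of (a).

Next put $\nu(r)=\mathbf EX^3\mathbb I\{|X|\le r\}$ and assume only (1.8). Integration by parts gives $|m_1|+\varepsilon_N=o(N^{-1/2})$, and (2.2) gives $\delta^2=o(N^{-1/2})$. Therefore Theorem 1 and (3.5) yield

$$\|F-\Phi-N^{-1/2}\nu(\sqrt N)Q-R_N\|=o(N^{-1/2}).\tag{2.3}$$

This contains (b). ∎

Under (1.8) we have $\mathbf E|X|^3\mathbb I\{r<|X|\le2r\}\to0$. Changing $r$ by a bounded factor therefore changes $\nu(r)$ by $o(1)$. We use this below without comment.

*Proof of Theorem 2.* Sufficiency follows from (2.3).

Assume (1.1). Then (D) holds, by the theorem of Giné, Götze and Mason. Choose $b$ with $m_2=1$. Lemma 3.2 and Theorem 1 give $\delta\le c\|L_1\|\le C(\delta^2+N^{-1/2})$, so $\delta=O(N^{-1/2})$. Thus $\mathbf P\{|X|>b\}=O(N^{-3/2})$. Since $b\le CN^{2/3}$ by Lemma 4.1, we get $\mathbf P\{|X|>r\}=O(r^{-9/4})$. Hence $\sigma<\infty$. We may take $\sigma=1$, so that $b\sim\sqrt N$.

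If $\mathbf EX^4<\infty$, then (1.8) is clear. Otherwise apply the functional

$$\mathcal I(f)=\int xe^{-x^2/2}f(x)\,dx$$

to (1.1) and (1.6). We have $\mathcal I(Q)=0$. Also $\mathcal I(R_N)=o(N^{-1/2})$, by (1.7) and $\|R_N\|\le CN^{-1/2}$. So $\mathcal I(L_1)=o(N^{-1/2})$. By (3.5), $\varepsilon_N=o(N^{-1/2})$, which implies (1.8).

Now (2.3) shows that $(\nu(\sqrt N)-\kappa)Q+\sqrt NR_N\to0$ uniformly. Suppose that $X$ is lattice. Take $x=u/\sqrt N$, where $u\in[0,h)$ is such that $(u-Na)/h$ has fractional part $1/4$ or $3/4$. Then $\Lambda_N(x)-u\to0$ in probability, so $\sqrt NR_N(x)\to\pm h\phi(0)/4$. Since $Q>0$, the number $\nu(\sqrt N)-\kappa$ would eventually have both signs. Hence $X$ is non-lattice, and $\nu(r)\to\kappa$. ∎

*Proof of Theorems 3 and 4.* Let $\sigma=1$. Take for $P_N$ the empirical law of the $X_i-\overline X$, with $b=\hat\sigma\sqrt N$, and mark its characteristics by a star. Then $|Y^*|\le1$, $m_1^*=0$, $m_2^*=1$, and

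$$\delta^*=|m_3^*|+m_4^*\le2\max_i|X_i-\overline X|/b\to0\qquad a.s.$$

By the strong law, (A1) holds a.s. So does (A3), because $1/2\le\ell^*(r)\le2$ for $r\ge r_0$ and large $N$. In the setting of Theorem 4, the hypotheses of Proposition 2.1(ii) also hold a.s., with $a_N=a-\overline X$. Note that $Na_N\in h\mathbb Z$.

*Step 1: the bootstrap expansion.* Suppose that $\mathbf E|X|^{8/3}<\infty$. The Marcinkiewicz–Zygmund strong law gives $\sum X_i^4=o(N^{3/2})$ and $\hat\sigma=1+o(N^{-1/4})$ a.s. Hence $m_3^{*2}\le m_4^*=o(N^{-1/2})$. Also $\sum(X_i-\overline X)^3=\sum X_i^3+o(N)$, so $m_3^*=N^{-3/2}\sum X_i^3+o(N^{-1/2})$. Proposition 2.1 and (3.5) give

$$\Big\|F^*-\Phi-N^{-3/2}\sum X_i^3\;Q-R_N^*\Big\|=o(N^{-1/2})\qquad a.s.\tag{2.4}$$

*Step 2: a moment bound.* In the setting of Theorem 3, suppose that $\sqrt N\|F^*-F\|\to0$ in probability. We show that $\mathbf E|X|^{8/3}<\infty$. For the law of $X$ choose $b$ with $m_2=1$, and put

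$$d_N=\delta_N+N^{-1/2},\qquad e_N=N^{-3/2}\Big|\sum X_i^3\Big|+N^{-2}\sum X_i^4+N^{-1/2}.$$

By Proposition 2.1 and Lemma 3.2, $\|F-\Phi\|+N^{-1/2}$ is eventually within absolute constant factors of $d_N$. In the same sense, a.s., $\|F^*-\Phi\|+N^{-1/2}$ is comparable to $\delta^*+N^{-1/2}$, and hence to $e_N$. Thus $\mathbf P\{d_N/c\le e_N\le cd_N\}\to1$.

Fix an integer $l$ and split a sample of size $lN$ into $l$ blocks. Then $e_{lN}\le l^{-3/2}\sum_{j\le l}e_N^{(j)}$, where $e_N^{(j)}$ is computed from block $j$. Consequently $d_{lN}\le c^2l^{-1/2}d_N$ for large $N$. Choose $l$ with $c^2l^{-1/2}\le l^{-2/5}$. Then $d_N=O(N^{-2/5})$ along the powers of $l$. Since $b\sim\sqrt N$, this gives $\mathbf P\{|X|>r\}=O(r^{-14/5})$, which proves the claim.

*Step 3: Theorem 3.* Keep the assumption of Step 2, and now take $b=\sqrt N$. By (2.4) and the Corollary, $L_1$ is within $o(N^{-1/2})$ of an even function. Hence $\mathcal I(L_1)=o(N^{-1/2})$, and (1.8) follows from (3.5).

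We may therefore assume (1.8) in both directions of (a) and (b). By (2.3) and (2.4), in either mode of convergence, $\sqrt N\|F^*-F\|\to0$ is equivalent to

$$N^{-1}\sum X_i^3-\nu(\sqrt N)\to0.\tag{2.5}$$

Under (1.8), Feller's weak law gives $N^{-1}\sum X_i^3-\nu(N^{1/3})\to0$ in probability. This proves (b).

If $\mathbf E|X|^3<\infty$, then (2.5) holds a.s. Conversely, if (2.5) holds a.s., then $N^{-1}\sum(X_i^3-X_i'^3)\to0$ a.s. for an independent copy $(X_i')$. The converse of the strong law gives $\mathbf E|X_1^3-X_1'^3|<\infty$, and hence $\mathbf E|X|^3<\infty$.

*Step 4: Theorem 4.* By (2.4) and the Corollary, $F^*-F=R_N^*-R_N+o(N^{-1/2})$ uniformly, a.s. Part (a) follows from (1.7) for $R_N$ and $R_N^*$.

For (b), put $\Theta(z)=\sum_j\rho(x)^{j^2}\sin(2\pi jz)/(\pi j)$ and $z_N=s_N(x)/h$. By (1.4) and (1.5), a.s.,

$$\sqrt N\big(F^*(x)-F(x)\big)=h\phi(x)\Big[\Theta\big(z_N+x\sqrt N(\hat\sigma-1)/h\big)-\Theta(z_N-Na/h)\Big]+o(1).$$

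This gives the upper bound. The function $\Theta$ is continuous, periodic and nonconstant, and $\sqrt N(\hat\sigma-1)$ has a nondegenerate normal limit. Along a subsequence on which $z_N$ and $Na/h$ converge modulo $1$, the bracket therefore has a nondegenerate limit law. ∎

*Proof of Proposition 2.1.* Fix a smooth function $\omega$ on $\mathbb R$, with bounded derivatives of all positive orders, such that $\omega(w)=\sqrt w$ for $w\ge1/2$. Put

$$Z_x=S/b-x\,\omega(V^2/b^2),\qquad f_x(t)=\mathbf Ee^{itZ_x}.$$

Fix also a real, even, smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let

$$\check\chi(z)=\frac1{2\pi}\int e^{-itz}\chi(t)\,dt,\qquad J(z)=\int_z^\infty\check\chi(u)\,du,\qquad q(z)=\mathbb I\{z\le0\}-J(z).$$

The Schwartz function $\check\chi$ has integral $1$, and its moments of positive order vanish. The function $q$ is odd off the origin and decreases rapidly. For a suitable $c$,

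$$|q(z)|\le q_0(z):=c\Big(\frac{\sin^2(z/2)}{z^2}+\frac{\cos^2(z/2)}{(z+\pi)^2}\Big).$$

The Fourier transform $\hat q_0$ is continuous and vanishes outside $[-1,1]$. Finally set

$$\lambda=\delta^{-1/(32(k+2))},\qquad\mathcal R=\delta^{k+7/4}+N^{-3/4}.$$

We have $\lambda\to\infty$, and $\lambda\le(2N)^{1/96}\le Kb$ by Lemma 4.1.

*Step 1: the smooth part.* Let $x^2\le\lambda/2$. Since

$$J(Kbz)-J(\lambda z)=\frac1{2\pi}\int\frac{e^{-itz}}{it}\Big(\chi\Big(\frac t{Kb}\Big)-\chi\Big(\frac t\lambda\Big)\Big)dt,$$

Lemma 4.2 gives $\mathbf EJ(KbZ_x)-\mathbf EJ(\lambda Z_x)=O(\lambda^{-p})$ for every $p$. This is $O(\mathcal R)$.

Apply Lemma 3.1 with $n=k+1$ to $H(s,w)=J(\lambda(s-x\omega(w)))$. Here $\|H\|_{4k+8}\le C\lambda^{8(k+2)}=C\delta^{-1/4}$. As $\delta\ge1/(2N)$, the error is $O(\mathcal R)$. Moreover,

$$\overline H(s,w)=\Phi_\lambda\big(x\omega(1+w)-s\big),\qquad\Phi_\lambda(z)=\int\Phi(z+u/\lambda)\check\chi(u)\,du.$$

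By Taylor's formula, $\Phi_\lambda-\Phi$ and each of its derivatives are uniformly $O(\lambda^{-p})$ for every $p$. By (3.1) we may thus replace $\overline H$ by $G_x$. We obtain

$$\mathbf EJ(KbZ_x)=\sum_{j=0}^{k+1}L_j(x)+O(\mathcal R).\tag{2.6}$$

Put $y=x(1+x^2/N)^{-1/2}$ and $U=bZ_y$. If $\hat\sigma>0$, then $T_N\le x$ is equivalent to $S\le yV$ (Efron 1969). So Lemma 4.1 gives $F(x)=\mathbf P\{U\le0\}+O(\mathcal R)$. We use (2.6) at $y$, and then (3.4) with $|y-x|\le|x|^3/N\le\mathcal R$. The result is

$$F(x)=\sum_{j=0}^{k+1}L_j(x)+\mathbf Eq(KU)+O(\mathcal R),\qquad x^2\le\lambda/2.\tag{2.7}$$

*Step 2: proof of (i).* Apply Lemma 3.1 with $n=1$ to $e^{it(s-y\omega(w))}$. For $|t|\le\lambda$ it gives $|f_y(t)-e^{-t^2/2-ity}|\le C\delta\lambda^{16}$, and $\delta\lambda^{17}\to0$. For $\lambda\le|t|\le Kb$ we use Lemma 4.2. Fourier inversion then yields, uniformly in $x^2\le\lambda/2$,

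$$Kb\,\mathbf Eq_0(KU)=\frac1{2\pi}\int\hat q_0\Big(\frac t{Kb}\Big)f_y(t)\,dt=\phi(x)\int q_0+o(1).\tag{2.8}$$

Since $|q|\le q_0$ and $b\ge\sqrt N/C$, relations (2.7), (2.8) and (3.3) prove (2.1) in this range.

At $x_0=\sqrt{\lambda/2}$ the same relations give $F(-x_0)+1-F(x_0)\le C\mathcal R+o(N^{-1/2})$. For $|x|\ge x_0$, the sum $\sum_{j\le k}L_j(x)$ is within $Ce^{-\lambda/40}$ of $\mathbb I\{x>0\}$, by (3.3). As $F$ is monotone, (2.1) holds for all $x$.

If $P$ is non-lattice, every $K$ is admissible and we let $K\to\infty$. If $b/\sqrt N\to\infty$, one small $K$ suffices. This proves (i).

*Step 3: a local formula in the lattice case.* Scale so that $P$ has variance $1$. Then $X^2$ is uniformly integrable under the $P_N$, and $b\sim\sqrt N$. Take $K=\pi/h$. In view of (2.1), (2.7) and $|R_N|\le C\phi/\sqrt N$, the bound (1.6) will follow from

$$\mathbf Eq(KU)=R_N(x)+o(N^{-1/2})\qquad\text{uniformly for bounded }x.\tag{2.9}$$

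All $o(1)$ terms below are uniform for bounded $x$.

Let $\mathcal L=Na_N+h\mathbb Z$, and for $f\in\{q,q_0\}$ put $f^\circ(z)=\sum_{s\in\mathcal L}f(K(s-z))$. Then

$$q_0^\circ\equiv\frac1\pi\int q_0,\qquad q^\circ(z)=\psi\Big(\frac{z-Na_N}h\Big).\tag{2.10}$$

The first identity is Poisson's summation formula. For the second, $q^\circ$ is $h$-periodic and right-continuous, with unit jumps on $\mathcal L$. Its derivative elsewhere is $-1/h$, again by Poisson's formula. Its mean is zero because $q$ is odd.

If $P$ has finite fourth moment, put $M=\infty$. Otherwise fix a large finite $M$ such that $\pm M$ are not atoms of $P$. In both cases the law $P'$, obtained by conditioning $P$ on $[-M,M]$, has maximal span $h$ and at least three atoms. Let $g$ be the centered normal density on $\mathbb R^2$ with covariance matrix

$$P[-M,M]\cdot\operatorname{Cov}_{P'}(X,X^2/2).$$

Denote its marginal variances by $\sigma_M^2$ and $\tau_M^2$. Let $\mathcal G$ be generated by the variables $X_i\mathbb I\{|X_i|>M\}$, and let $n$ be the number of $i$ with $|X_i|\le M$. Put

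$$\zeta=N^{-1/2}\mathbf E(S\mid\mathcal G),\qquad\overline V=\mathbf E(V^2\mid\mathcal G)^{1/2},\qquad D=(1+x^2/N)^{-1/2}V-\overline V.$$

By uniform integrability, $\zeta$ converges in law to a centered normal variable with variance $1-\sigma_M^2$. There are also events $\Omega_N\in\mathcal G$, with probability tending to $1$, on which $n/N\to P[-M,M]$ and $\overline V^2/N\to1$ uniformly.

Fix $B>0$ and let $\mathcal E=\Omega_N\cap\{|D|\le B\}$. On $\mathcal E$,

$$U=S-x\overline V-xD,\qquad(V^2-\overline V^2)/(2\sqrt N)=D+o(1).$$

Given $\mathcal G$, the variable $D$ is an increasing function of $V^2$. Apply Lemma 4.3 to the $n$ observations in $[-M,M]$. It gives

$$\frac{\sqrt N}h\,\mathbf P\{S=s,\ D\in I\mid\mathcal G\}=\int_Ig(s/\sqrt N-\zeta,v)\,dv+o(1),\tag{2.11}$$

uniformly on $\Omega_N$, in $s\in\mathcal L$, and in intervals $I\subset[-B,B]$.

For $f\in\{q,q_0\}$, the supremum norm and the total variation of $v\mapsto f(K(s-x\overline V-xv))$ on $[-B,B]$ are at most $C(1+|s-x\overline V|)^{-2}$. We may therefore integrate this function against (2.11) and sum over $s$, with total error $o(1)$. The same bound and the uniform continuity of $g$ allow us to replace $s/\sqrt N$ by $x$. Thus

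$$\frac{\sqrt N}h\,\mathbf Ef(KU)\mathbb I_{\mathcal E}=\mathbf E\int_{-B}^Bg(x-\zeta,v)\,f^\circ(x\overline V+xv)\,dv+o(1).\tag{2.12}$$

The limit law of $\zeta$ gives $\mathbf E\int g(x-\zeta,v)\,dv=\phi(x)+o(1)$. Comparing (2.12) for $f=q_0$ with (2.8), and using (2.10), we find

$$\frac{\sqrt N}h\,\mathbf Eq_0(KU)(1-\mathbb I_{\mathcal E})\le C\sup_z\int_{|v|>B}g(z,v)\,dv+o(1).$$

Since $|q|\le q_0$, we can let $B\to\infty$ in (2.12) for $f=q$. This gives

$$\frac{\sqrt N}h\,\mathbf Eq(KU)=\mathbf E\int g(x-\zeta,v)\,q^\circ(x\overline V+xv)\,dv+o(1).\tag{2.13}$$

*Step 4: proof of (ii).* Suppose first that $M=\infty$. Then $\zeta=0$ and $\overline V^2=N\,\mathbf EX^2$. The function $g(x,\cdot)/\phi(x)$ is the density of $(\kappa x+\tau\xi)/2$, where $\kappa$ and $\tau>0$ are computed from $P$. By (1.4), $\Lambda_N(x)=x(\overline V+D')$, where $D'$ is normal and converges in total variation to $(\kappa x+\tau\xi)/2$. So (2.13) and (2.10) give (2.9).

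Now let $P$ have infinite fourth moment. As $M\to\infty$ we have $\sigma_M\to1$ and $\tau_M\to\infty$. The correlation coefficient of $g$ tends to $0$, because under $P$, for every $r$,

$$\mathbf E|X|^3\mathbb I\{|X|\le M\}\le r^3+\big(\mathbf EX^2\mathbb I\{|X|>r\}\big)^{1/2}\big(\mathbf EX^4\mathbb I\{|X|\le M\}\big)^{1/2}.$$

Let $g_2$ be the second marginal of $g$. It follows that $\sup_z\int|g(z,v)-\phi(z)g_2(v)|\,dv\to0$ as $M\to\infty$. Also $\mathbf E\zeta^2\to1-\sigma_M^2$ as $N\to\infty$. Hence we may replace $g(x-\zeta,v)$ by $\phi(x)g_2(v)$ in (2.13), with an error whose upper limit in $N$ tends to $0$ as $M\to\infty$.

For fixed $M$, the central limit theorem shows that the conditional distribution function of $V-\overline V$ given $\mathcal G$ converges to that of $g_2$, uniformly on $\Omega_N$. The function $v\mapsto q^\circ(x\overline V+xv)$ is bounded and has uniformly bounded variation on each bounded interval. Therefore

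$$\mathbf Eq^\circ(xV)=\mathbf E\int g_2(v)\,q^\circ(x\overline V+xv)\,dv+o(1).\tag{2.14}$$

Letting $N\to\infty$ and then $M\to\infty$ proves (2.9).

Finally, the Fourier series of $\psi$ bounds the integral in (2.14) by $\sum_{j\ge1}\exp\{-2\pi^2j^2\tau_M^2x^2/h^2\}$ in absolute value. Since $\tau_M\to\infty$ and $|R_N|\le C\phi/\sqrt N$, this proves (1.7). ∎

## 3. Expansions

Let $\|H\|_n$ be the largest supremum norm of $H$ and its partial derivatives of order at most $n$. The first lemma is an expansion of the type introduced by Bergström (1951), applied to the accompanying compound Poisson law.

**Lemma 3.1.** *Let $H$ be smooth on $\mathbb R^2$ with all $\|H\|_n$ finite, and put $\overline H(s,w)=\mathbf EH(s+\xi,w+1)$. Then*

$$\|\mathcal AH\|_n\le c\,\delta\|H\|_{n+4}.\tag{3.1}$$

*If $\delta\le1$ and $n\ge1$, then*

$$\Big|\mathbf EH\Big(\frac Sb,\frac{V^2}{b^2}\Big)-\sum_{j=0}^n\frac{\mathcal A^j\overline H(0,0)}{j!}\Big|\le c_n\big(\delta^{n+1}+N^{-1}\big)\|H\|_{4n+4}.$$

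*Proof of Lemma 3.1.* Put $u(y)=H(s+y,w+y^2)$ and $\mathcal D=\frac12\partial_s^2+\partial_w$. Then $u''(0)/2=\mathcal DH(s,w)$. Taylor's formula gives, with $|\vartheta|\le1$,

$$\begin{aligned}\mathcal AH(s,w)={}&m_1u'(0)+\frac{m_2-1}2u''(0)+\frac{m_3}6u'''(0)+\frac{\vartheta m_4}{24}\sup_{|y|\le1}|u^{(4)}(y)|\\&+N\,\mathbf E\big(u(Y)-u(0)\big)\mathbb I\{|Y|>1\}.\end{aligned}\tag{3.2}$$

As $\mathcal A$ commutes with differentiation, (3.1) follows.

Let $\mathcal PH(s,w)=\mathbf EH(s+Y,w+Y^2)$ and $\mathcal B=N(\mathcal P-\mathrm{Id})=\mathcal A+\mathcal D$. For $\theta\ge0$ write $e^{\theta\mathcal D}H(s,w)=\mathbf EH(s+\sqrt\theta\,\xi,w+\theta)$. The operators $\mathcal P$, $e^{\theta\mathcal B}$ and $e^{\theta\mathcal D}$ are convolutions with probability measures. Hence they commute and do not increase $\|\cdot\|_0$.

The expectation in the lemma equals $\mathcal P^NH(0,0)$. By telescoping,

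$$\|(\mathcal P^N-e^{\mathcal B})H\|_0\le N\|(\mathrm{Id}+\mathcal B/N-e^{\mathcal B/N})H\|_0\le\frac{\|\mathcal B^2H\|_0}{2N}\le\frac{c\|H\|_8}N .$$

The function $\theta\mapsto e^{\theta\mathcal B}e^{(1-\theta)\mathcal D}H(0,0)$ on $[0,1]$ has $j$th derivative $e^{\theta\mathcal B}e^{(1-\theta)\mathcal D}\mathcal A^jH(0,0)$. Expand it at $0$ to order $n$, and bound the remainder by (3.1). ∎

**Lemma 3.2.** *Put $\gamma=N\,\mathbf E|Y|\mathbb I\{|Y|>1\}$. For $j\ge1$,*

$$|L_j(x)|\le c_j\delta^je^{-x^2/20},\tag{3.3}$$
$$|L_j(x)-L_j(y)|\le c_j(\delta+\gamma)^j|x-y|.\tag{3.4}$$

*With $\mathcal I(f)=\int xe^{-x^2/2}f(x)\,dx$, we also have*

$$\|L_1+m_1\phi-m_3Q\|\le c\,\varepsilon_N,\qquad\varepsilon_N\le c\,|\mathcal I(L_1)|.\tag{3.5}$$

*In particular, $\delta\le c\|L_1\|$ if $m_2=1$.*

For a fixed law, the equivalence of $\delta$ and $\|L_1\|$ is Theorem 2.2 of Hall and Wang (2004). We need it with absolute constants.

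*Proof of Lemma 3.2.* Let $\Gamma_j=\{(s,w):w\ge0,\ s^2\le jw\}$. By Cauchy's inequality, translation by $(y,y^2)$ maps $\Gamma_j$ into $\Gamma_{j+1}$. It multiplies $\sqrt{1+w}$ by at most $1+|y|$. Iterating (3.2), we therefore get, for $\beta\in\{0,1\}$,

$$|\mathcal A^jH(0,0)|\le c_j(\delta+\beta\gamma)^j\sup_{\Gamma_j}\ (1+w)^{-\beta/2}\max_{|\alpha|\le4j}|\partial^\alpha H(s,w)|.\tag{3.6}$$

Write $z=x\sqrt{1+w}-s$. For $w\ge0$, the derivatives of $G_x$ in $(s,w)$ of orders $1,\dots,4j$ are bounded by $c_j(1+|x|)^{4j}e^{-z^2/4}$. The same bound, multiplied by $\sqrt{1+w}$, holds for $\partial_xG_x=\sqrt{1+w}\,\phi(z)$ and its derivatives up to order $4j$.

On $\Gamma_j$ we have $z/x\ge1/2$ whenever $|x|\ge2\sqrt j$. Since $\mathcal A$ annihilates constants, (3.3) follows from (3.6) with $\beta=0$ and $H=G_x-\mathbb I\{x>0\}$. For (3.4), take $\beta=1$ and $H=G_x-G_y$.

Taylor's formula gives, uniformly in $x$ and $|y|\le1$,

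$$G_x(y,y^2)=\Phi(x)-y\phi(x)+y^3Q(x)+O(y^4).$$

This proves the first inequality in (3.5).

As a function of $x$, $G_x(y,y^2)$ is the distribution function of $\xi_y=(\xi+y)/\sqrt{1+y^2}$. Put $u=y^2/(2+y^2)$. Integration by parts gives

$$\int xe^{-x^2/2}\big(\Phi(x)-G_x(y,y^2)\big)dx=\mathbf Ee^{-\xi^2/2}-\mathbf Ee^{-\xi_y^2/2}=\frac{1-\sqrt{(1+u)e^{-u}}}{\sqrt2}\ge\frac{u^2}{4e\sqrt2}.$$

Since $u\ge\min(y^2,1)/3$, the second inequality follows. The last assertion follows from (3.5) and the linear independence of $\phi$ and $Q$. ∎

## 4. Auxiliary Results

**Lemma 4.1.** *Assume (A1)–(A3). Then*

$$\sqrt N/C\le b\le CN^{2/3},\qquad\delta\ge1/(2N),\qquad\gamma\le C,$$

*and $\mathbf E|X|\mathbb I\{|X|>r\}\le Cr^{-1/2}$ for $r\ge r_0$. Moreover,*

$$\mathbf P\{\hat\sigma=0\}\le e^{-N/C},\qquad\mathbf P\{V^2<b^2/2\}\le e^{-1/(32\delta)}.$$

*Proof of Lemma 4.1.* By (A1), $\ell(b)\ge1/C$. By (A3), $\ell(r)\le Cr^{1/2}$ for $r\ge r_0$. The bounds on $b$ follow, since $m_2=N\ell(b)/b^2\to1$. Next, $\delta\ge m_4\ge m_2^2/N$. Also

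$$\mathbf E|X|\mathbb I\{|X|>r\}\le\sum_{i\ge0}\frac{\ell(2^{i+1}r)}{2^ir}\le\frac{C\ell(r)}r,$$

which gives the tail bound and $\gamma\le C$.

By (A1), the largest atom of $P_N$ is bounded away from $1$. This bounds $\mathbf P\{\hat\sigma=0\}$.

Finally, apply $e^{-z}\le1-z+z^2/2$ to $z=\theta Y^2\mathbb I\{|Y|\le1\}$. This gives $\mathbf Ee^{-\theta V^2/b^2}\le\exp\{-\theta m_2+\theta^2\delta/2\}$. Now use Markov's inequality with $m_2\ge3/4$ and $\theta=1/(4\delta)$. ∎

The next proof extracts a decaying factor from a small part of the sample. This device appears in Helmers and van Zwet (1982), Bentkus and Götze (1996) and Bloznelis and Putter (1998). We choose that part among the observations that are small relative to $b/|t|$, which yields decay of every polynomial order.

**Lemma 4.2.** *Assume (A1)–(A3), and let $K$ be admissible. For every integer $p\ge1$,*

$$|f_x(t)|\le C|t|^{-p}\qquad\text{whenever }\max(1,x^2)\le|t|\le Kb.$$

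*Proof of Lemma 4.2.* We may assume that $t$ is positive and exceeds a large constant. Put $u=t/b$ and $r=\max(1/u,M)$. Let $\varphi$ and $v$ be the characteristic function and the second moment of $P_N$ conditioned on $[-r,r]$.

We fix $M\ge r_0$, with $\pm M$ not atoms of $P$, so large that two properties hold.

1. For all $r\ge M$ we have $P_N[-r,r]\ge3/4$, and the conditioned law has variance at least $v/2$. This is possible because $v$ is bounded below, while the conditional mean is $O(M^{-1/2})$ by Lemma 4.1.

2. The characteristic function of $P$ conditioned on $[-M,M]$ has modulus less than $1$ on $(0,K]$. To see this, consider $\iint_{[-M,M]^2}(1-\cos u(y-y'))\,P(dy)P(dy')$. This integral increases with $M$, and for some $M$ it is positive on an interval $0<u\le u_1$. As $M\to\infty$ it converges uniformly to a limit that is bounded away from $0$ on $[u_1,K]$.

It follows that

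$$|\varphi(u)|\le\exp\{-u^2v/C\}.\tag{4.1}$$

Indeed, for $u\le1/M$ we use the first property and the inequality $1-\cos z\ge z^2/3$ for $|z|\le2$. For $1/M\le u\le K$ we have $r=M$, and we use the second property and (A1).

We have $u^2v\le(ur)^2\le C$. Since $b\le tr$, condition (A3) gives $v\ge\ell(r)\ge\ell(b)/(C\sqrt t)$. Hence $Nu^2v\ge t^{3/2}/C$. The integer $m=\lceil t^{1/4}/(u^2v)\rceil$ therefore satisfies $4p\le m\le N/2$.

Let $A$ consist of the first $m$ indices with $|X_i|\le r$. By Hoeffding's inequality, $A$ exists except with probability at most $e^{-N/8}\le Ct^{-p}$. Condition on $A$ and on the observations outside $A$, and write $\mathbf E'$ for the conditional expectation. The observations in $A$ are then independent, with characteristic function $\varphi$.

Put $S_A=\sum_AX_i/b$ and $W_A=\sum_AX_i^2/b^2$. Then $\mathbf E'W_A\le Ct^{-7/4}$, and each summand of $W_A$ is at most $Ct^{-2}$. So $\mathbf E'W_A^{j+1}\le(\mathbf E'W_A+jCt^{-2})\,\mathbf E'W_A^j$, and

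$$\mathbf E'W_A^j\le Ct^{-7j/4},\qquad j\le4p.$$

Each monomial of $W_A^j$ involves at most $j$ observations. By (4.1),

$$|\mathbf E'e^{itS_A}W_A^j|\le|\varphi(u)|^{m-j}\,\mathbf E'W_A^j\le Ct^{-7j/4}\exp\{-t^{1/4}/C\}.$$

The $j$th derivative of $w\mapsto e^{-itx\omega(w)}$ is bounded by $Ct^{3j/2}$. Expand this function about $V^2/b^2-W_A$ in powers of $W_A$, with remainder of order $4p$. The terms of the expansion contribute at most $C\exp\{-t^{1/4}/C\}$ to $|\mathbf E'e^{itZ_x}|$. The remainder contributes at most $Ct^{6p-7p}=Ct^{-p}$. ∎

**Lemma 4.3.** *Let $P_N'$ be laws on $a_N+h\mathbb Z$ that converge weakly, together with their fourth moments, to a law $P'$. Suppose that $P'$ has finite fourth moment, maximal span $h$ and at least three atoms. Let $X_1,\dots,X_n$ be independent with law $P_N'$, where $n=n_N\to\infty$, and put $W=n^{-1/2}\sum(X_i^2-\mathbf EX_i^2)$. Let $g_0$ be the centered normal density with covariance matrix $\operatorname{Cov}_{P'}(X,X^2)$. Then*

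$$\frac{\sqrt n}h\,\mathbf P\Big\{\sum X_i=s,\ W\in I\Big\}-\int_Ig_0(z,w)\,dw\to0,\qquad z=\frac{s-n\mathbf EX_1}{\sqrt n},$$

*uniformly in $s\in na_N+h\mathbb Z$ and in intervals $I$.*

*Proof of Lemma 4.3.* The argument is the standard one for lattice local limit theorems. The covariance matrix is nonsingular because $P'$ has three atoms. From $\sin^2(\alpha+\beta)\ge\frac12\sin^2\alpha-\beta^2$ we get, for $|u|\le\pi/h$,

$$1-\big|\mathbf Ee^{i(uX_1+vX_1^2)}\big|^2\ge\mathbf E\sin^2\frac{u(X_1-X_2)}2-Cv^2\ge\frac{u^2}C-Cv^2 .$$

The last step uses finitely many atoms of the limit law of $X_1-X_2$ that generate $h\mathbb Z$.

Let $\varphi_N(u,v)$ be the characteristic function of $\big(n^{-1/2}\sum(X_i-\mathbf EX_i),\,W\big)$. For fixed $v$, it is thus bounded by $Ce^{-u^2/C}$ on $|u|\le\pi\sqrt n/h$. By the central limit theorem it converges pointwise to the characteristic function of $g_0$. Dominated convergence gives, uniformly in $s$,

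$$\frac{\sqrt n}h\,\mathbf Ee^{ivW}\mathbb I\Big\{\sum X_i=s\Big\}=\frac1{2\pi}\int_{|u|\le\pi\sqrt n/h}e^{-iuz}\varphi_N(u,v)\,du=\int e^{ivw}g_0(z,w)\,dw+o(1).$$

Take any sequence of points $s$, and pass to a subsequence on which $z$ converges in $[-\infty,\infty]$. If the limit is infinite, both measures in the statement have total mass tending to $0$. If it is finite, the continuity theorem gives weak convergence to a finite measure with a density. Such convergence is uniform over intervals. ∎
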